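# Robust Node Selection for Any Number of Failed Seeds: A $k^{-1/4-\varepsilon}$ Approximation and a Matching Conditional Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization when $k$ seeds are chosen and an adversary then deactivates $m$ of them. The known guarantees that apply to every $m$ can be as small as $\Theta(1/k)$. For the independent cascade model, with or without decreasing diffusion efficiency, and for every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with approximation ratio $\Omega(k^{-1/4-\varepsilon})$ for all $m<k$. When $k-m=k^{\gamma}$ with $\gamma\le 1/2$, the ratio is $\Omega(k^{-\gamma(1-\gamma)-\varepsilon})$. Under the Hypergraph Dense versus Random conjecture, both exponents are optimal. The main step holds for every monotone submodular function: an algorithm that approximates the worst removal from a *given* seed set can be turned into one that *selects* a robust seed set, at an extra loss of only $O(\log\frac{ek}{k-m})$.

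## 1 Introduction

A viral marketing campaign gives a product to a few members of a social network and relies on them to pass it on. [Kempe et al.(2015)] formulated the choice of these $k$ seeds as influence maximization, and showed that the greedy algorithm approaches the ratio $1-1/e$ in the independent cascade (IC) model.

In practice, some seeds do not cooperate, and a recommendation weakens as it travels. [Ding] models the first effect by a max-min objective with $m$ failed seeds, and the second by transmission probabilities that decay at each step. That work proves the ratio $(1-1/e)/(k-m)$. The same objective has been studied for submodular functions since [Krause et al.(2008)]. Constant ratios are known for $m=o(\sqrt k)$ [Orlin et al.(2018)] and for $m=o(k/\log^3k)$ [Bogunovic et al.(2017)]. For unrestricted $m$, the best published ratio we know of is $(1-1/e)\max\{\frac1{m+1},\frac1{k-m}\}$ [Tzoumas et al.(2017), Tzoumas et al.(2018)].

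However, these results leave two questions open. (1) *The cost of many failures*: is a polynomial loss necessary when most seeds fail, and with what exponent? (2) *The source of the difficulty*: is it harder to choose a robust seed set than to find the worst removal from a fixed one?

We first answer the second question. Selection reduces to finding the worst removal, with a logarithmic loss (Theorem 2). For influence functions, finding the worst removal is the minimum union problem of [Chlamtáč et al.(2017)]. We then obtain the following bounds for $k-m=\lfloor k^\gamma\rfloor$ with $\gamma$ fixed (Theorems 3 and 4). Factors $k^{\pm\varepsilon}$ are omitted, and the last column assumes the Hypergraph Dense versus Random conjecture.

| Range | Earlier ratio | Our ratio | Limit for polynomial time |
|---|---|---|---|
| $0<\gamma\le 1/2$ | $k^{-\gamma}$ | $k^{-\gamma(1-\gamma)}$ | $k^{-\gamma(1-\gamma)}$ |
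| $1/2<\gamma<1$ | $k^{-\gamma}$ | $k^{-1/4}$ | $k^{-(1-\gamma)/2}$ |
| worst case over all $m$ | $k^{-1}$ | $k^{-1/4}$ | $k^{-1/4}$ |

The bounds in the second row do not match. For small $m$, the earlier constant ratios remain better than ours.

Our proofs draw on several earlier ideas. The reduction combines reweighting in the spirit of [Clarkson(1995)], sample compression [Littlestone and Warmuth(1986)], and online gradient descent [Zinkevich(2003)]. Reductions from a robust problem to its inner problem are known in the different setting of two-stage covering [Gupta et al.(2010)]. For minimum union, the exponent $\gamma(1-\gamma)$ and the method of alternately growing and splitting a candidate set come from [Chlamtáč et al.(2017)], following [Bhaskara et al.(2010)]. We use their $O(k^{1/4+\varepsilon})$ theorem as a black box for $\gamma>1/2$. For $\gamma\le1/2$ we need the finer exponent on all instances, and we give a complete proof. The tournament in our hardness proof is inspired by [Ko(1983)].

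## 2 Problem Formulation

We are given a directed network $G(V,E)$ with $n$ nodes, rational edge probabilities $p(u,v)$, a rational coefficient $\delta\in(0,1]$, and integers $2\le k\le n$ and $0\le m\le k-1$. The diffusion follows the model of [Ding].

**Assumption 1 (Independent Cascade).** *The initial nodes are active at step $0$. A node activated at step $t-1$ makes one independent attempt at step $t$ to activate each inactive out-neighbor.*

**Assumption 2 (Decreasing Diffusion Efficiency).** *An attempt along $(u,v)$ at step $t$ succeeds with probability $\delta^{t-1}p(u,v)$.*

The case $\delta=1$ is the ordinary IC model. Let $F(X)$ be the expected number of nodes that are eventually active when the initial set is $X$. For a monotone set function $f$, define

$$g_f(S)=\min_{H\subseteq S,\,|H|\le m}f(S\setminus H),\qquad \mathrm{OPT}_f=\max_{S\subseteq V,\,|S|\le k}g_f(S).\tag{1}$$

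The robust node selection problem is to maximize $g_F$. A set $S$ has ratio $\rho$ if $g_F(S)\ge\rho\,\mathrm{OPT}_F$. We write

$$r=k-m,\qquad \gamma=\log_k r,\qquad f(v\mid B)=f(B\cup\{v\})-f(B),\qquad x(Q)=\sum_{v\in Q}x_v .$$

Since $g_f$ is monotone, some optimal set has exactly $k$ nodes. For any $k$-set $S$, the value $g_f(S)$ is the minimum of $f(T)$ over the $r$-subsets $T$ of $S$.

An **$\alpha$-attack** for $f$ is a procedure that takes a $k$-set $S$ and returns an $r$-subset $T\subseteq S$ with $f(T)\le\alpha\, g_f(S)$.

## 3 Algorithm Design

In this section, we turn an attack into a selection algorithm. The function $f$ is monotone and submodular, with $f(\varnothing)=0$.

A single attack exposes only one weak group of $r$ nodes, out of exponentially many. The key idea is to compress this group to a small core $B$, and then penalize *every* node of the network that adds little to $B$. When the attacked seed set is random, the penalized nodes are likely to carry a substantial weight in the distribution from which it was drawn.

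The algorithm maintains a point of $\mathcal P=\{x\in[0,1]^V:x(V)=k\}$. We use the following result of [Srinivasan(2001)]. Given $x\in\mathcal P$, one can sample in polynomial time a set $S$ of exactly $k$ nodes such that

$$\Pr[J\subseteq S]\le\prod_{v\in J}x_v\qquad\text{for every }J\subseteq V.\tag{2}$$

Set $L=\lceil2\ln(ek/r)\rceil$, $c=1600$, $\eta=1/(cn)$ and $Z=2c^2nk$. We have not optimized these constants.

**Algorithm 1** Attack-Guided Selection (AGS)

```
Input: function f, parameters k and m, an attack.
Output: a seed set of size k.
 1: x^1 ← (k/n, ..., k/n);
 2: for t = 1, ..., Z do
 3:     sample S_t from x^t as in (2);
 4:     T_t ← Attack(S_t);  θ_t ← L·f(T_t)/r;  B_t ← ∅;
 5:     while some v ∈ T_t has f(v | B_t) > θ_t, add v to B_t;
 6:     Q_t ← {v ∈ V : f(v | B_t) ≤ θ_t};
 7:     x^{t+1} ← Euclidean projection of x^t − η·1_{Q_t} onto 𝒫;
 8: end for
 9: q_v ← |{t : v ∈ Q_t}| / Z for each v ∈ V;
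10: S_0 ← the k nodes with the smallest q_v;  T_0 ← Attack(S_0);
11: return the set S_t, 0 ≤ t ≤ Z, for which f(T_t) is largest;
```

The projection in line 7 adds a common number to all coordinates and clips them to $[0,1]$. It increases their bit length by $O(\log n)$ per round. Hence AGS runs in polynomial time, with $O(nk)$ calls to the attack.

## 4 A Worst-Case Influence Estimation

To run Algorithm 1, we need a function that we can evaluate and an attack for it. We first replace $F$ by an explicit coverage function, and then approximate the worst removal.

### 4.1 Expected Influence

Give each edge an independent uniform number $\xi_{uv}\in[0,1]$. Call it *open at step $t$* if $\xi_{uv}\le\delta^{t-1}p(u,v)$. Let $A_\xi(X)$ be the final active set from $X$ when an attempt succeeds exactly if its edge is open at that step. Couplings of this kind for time-decaying cascades appear in [Ohsaka et al.(2016)].

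Take $M=\lceil60n\ln(2n)\rceil$ independent samples $\xi^1,\dots,\xi^M$, and define

$$C(u)=\{(i,v):v\in A_{\xi^i}(\{u\})\},\qquad f(X)=\Big|\bigcup_{u\in X}C(u)\Big|.\tag{3}$$

We call the pairs $(i,v)$ *elements*. The function $f$ is monotone and submodular, and $M\le f(X)\le nM$ for $X\ne\varnothing$.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-\frac1{3n}$, we have $\frac12F(X)\le f(X)/M\le\frac32F(X)$ for all $X\subseteq V$.*

### 4.2 Worst Removal Estimation Method

An attack on (3) must choose $r$ out of $k$ sets so that their union is small. We first describe how to find one group of heavily overlapping sets when $r\le\sqrt k$.

The input is a family of sets $\Gamma(v)$, $v\in S$, with $|S|\le k$. We write $\Gamma(X)=\bigcup_{v\in X}\Gamma(v)$. Fix $\varepsilon>0$ and put

$$\lambda=k^\varepsilon,\qquad K=r^\gamma/\lambda,\qquad \ell=\lceil\log_2k\rceil+2 .$$

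**Algorithm 2** Overlap Search

```
Input: sets Γ(v) for v ∈ S, parameters k, r, ε.
Output: a nonempty X ⊆ S with |X| ≤ r, or failure.
 1: R_0 ← the least power of two that is at least K;
 2: S' ← {v ∈ S : |Γ(v)| ≤ R_0};  Ω ← ∅;
 3: for R = R_0, R_0/2, ..., 1 do
 4:     add to Ω each element lying in more than Rk/r sets Γ(v), v ∈ S';
 5:     S_R ← {v ∈ S' : |Γ(v) \ Ω| > R/2};  S' ← S' \ S_R;
 6:     for each element z ∉ Ω do
 7:         P ← {v ∈ S_R : z ∈ Γ(v)};  D ← R²k/r²;
 8:         Ω* ← Ω ∪ {elements lying in more than D sets Γ(v), v ∈ P};
 9:         Γ*(v) ← Γ(v) \ Ω* for each v ∈ P;  Y ← ∅;
10:         while |Y| < r and Grow(P \ Y) returns a set X, add X to Y;
11:         Finish(Y);
12:     end for
13: end for
14: Finish(S');
```

**Finish$(Y)$.** If $|Y|\ge r$, output any $r$ members of $Y$ and halt. Otherwise, use bipartite matching to look for $X\subseteq Y$ with $|\Gamma(X)|<|X|$. If there is one, output it and halt.

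**Grow$(P')$.** From each singleton of $P'$, build a tree of subsets of $P'$ to depth $\lfloor2/\varepsilon\rfloor+1$. At a tree node $W$, look for a map $\pi$ with $\pi(v)\in\Gamma^*(v)$ for all $v\in W$ that uses each element at most $\lceil|W|/r\rceil$ times.

- If no such map exists, Hall's theorem gives $X\subseteq W$ with $\lceil|W|/r\rceil\,|\Gamma^*(X)|<|X|$. Return $X$.
- If $\pi$ exists and $|W|>r$, the children of $W$ are the nonempty fibers of $\pi$.
- If $\pi$ exists and $|W|\le r$, the only child is $\{v\in P':\Gamma^*(v)\cap\pi(W)\neq\varnothing\}$.

Grow fails if no set is returned. It uses $k^{O(1+1/\varepsilon)}$ maximum flow computations.

**Lemma 2.** *Suppose that $r\le\sqrt k$, $\lambda\ge4\ell$ and $K\ge1$, and that some $r$-set $T\subseteq S$ has $|\Gamma(T)|\le K$. Then Algorithm 2 outputs a nonempty $X$ with $|X|\le r$ and $|\Gamma(X)|\le(\ell+2)|X|$.*

We now obtain an attack by sampling elements and applying Lemma 2 repeatedly.

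**Theorem 1.** *For every fixed $\varepsilon>0$, the function (3) has a randomized $\alpha$-attack with*

$$\alpha=\begin{cases}O(k^{\gamma(1-\gamma)+\varepsilon}),& r\le\sqrt k,\\ O(k^{1/4+\varepsilon}),& r>\sqrt k.\end{cases}$$

*It always returns an $r$-subset. For any $j\ge 1$, it meets this bound with probability at least $1-2^{-j}$, in time polynomial in $n$ and $j$.*

*Proof of Theorem 1.* The main theorem of [Chlamtáč et al.(2017)] states that, for every fixed $\varepsilon>0$, choosing $r$ out of $k$ given sets with minimum union has a polynomial-time $O(k^{1/4+\varepsilon})$-approximation. This settles the case $r>\sqrt k$.

Let $r\le\sqrt k$. If $\lambda<4\ell$, then $k$ is bounded in terms of $\varepsilon$, and we use exhaustive search. Otherwise, we try every integer $t\in[M,nM]$ as the value of $g_f(S)$ and keep the best $r$-set found, or an arbitrary one if none is found. Consider the correct value of $t$.

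We build the answer in pieces. Suppose that $r'\ge1$ nodes are still needed. The unchosen nodes then contain an $r'$-set $T$ with $f(T)\le t$. Put $\gamma'=\log_kr'$ and $K'=(r')^{\gamma'}/\lambda$. We claim that we can find a nonempty set $X$ of at most $r'$ unchosen nodes with

$$f(X)\le O(\ell)\,|X|\,t/K'.\tag{4}$$

If $K'<1$, the unchosen singleton of least value satisfies (4).

Otherwise, keep each element independently with probability $s=K'/(4t)$, which is at most $1$ because $t\ge M\ge k$. Let $\Gamma(v)$ be the kept part of $C(v)$. By Markov's inequality, $|\Gamma(T)|\le K'$ with probability at least $3/4$.

If a nonempty $X\subseteq S$ has $sf(X)\ge32|X|\ln k$, the Chernoff bound gives $\Pr[|\Gamma(X)|\le sf(X)/2]\le k^{-4|X|}$. These probabilities sum to at most $\sum_{i\ge1}k^{-3i}\le1/7$. So, with probability at least $1/2$, we have both $|\Gamma(T)|\le K'$ and

$$sf(X)\le2|\Gamma(X)|+32|X|\ln k\qquad\text{for all }X\subseteq S .$$

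In that case Lemma 2, applied to the unchosen nodes with $r'$ in place of $r$, gives (4). We can check (4), so $j+\ell$ trials per piece make the total failure probability at most $2^{-j}$.

Since $\gamma'\le\gamma\le1/2$, we have $r'/K'=\lambda k^{\gamma'(1-\gamma')}\le\lambda k^{\gamma(1-\gamma)}$. The fractions $|X|/r'$ sum, over all pieces, to at most $1+\frac12+\dots+\frac1r$. Therefore the union of the pieces has value

$$O(\ell^2)\,k^{\gamma(1-\gamma)+\varepsilon}\,t .$$

Running the procedure with $\varepsilon/2$ absorbs the factor $\ell^2$. □

## 5 Approximation Analysis

In this section, we bound the ratio of Algorithm 1, first for general functions and then for influence.

**Theorem 2.** *Let $f$ be monotone and submodular with $f(\varnothing)=0$. Given an $\alpha$-attack, Algorithm 1 returns, with probability at least $1-\frac1{3n}$, a $k$-set $S$ with*

$$g_f(S)\ge\frac{\mathrm{OPT}_f}{\alpha\,\big(1+2c(1+L)\big)}=\Omega\left(\frac{1}{\alpha\log\frac{ek}{k-m}}\right)\mathrm{OPT}_f .$$

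*Proof of Theorem 2.* The proof rests on three lemmas, which are proved in the Appendix. They use only the fact that each $T_t$ is an $r$-subset of $S_t$. Let $\tau=\max_{0\le t\le Z}f(T_t)$.

**Lemma 3.** *In each round $t\ge1$, conditioned on the earlier rounds, $x^t(Q_t)\ge r/200$ with probability at least $1/2$.*

**Lemma 4.** *With probability at least $1-\frac1{3n}$, we have $q(S_0)\ge r/c$.*

**Lemma 5.** *If $q(S_0)\ge r/c$, then $\mathrm{OPT}_f\le\big(1+2c(1+L)\big)\tau$.*

The attack on the returned set $S$ has value $\tau$. By Lemmas 4 and 5, with the stated probability,

$$g_f(S)\ge\frac\tau\alpha\ge\frac{\mathrm{OPT}_f}{\alpha\,\big(1+2c(1+L)\big)} .\qquad\square$$

**Theorem 3.** *Under Assumptions 1 and 2, for every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm that, for every $m<k$, returns with probability at least $1-1/n$ a $k$-set $S$ with*

$$\frac{g_F(S)}{\mathrm{OPT}_F}=\begin{cases}\Omega(k^{-\gamma(1-\gamma)-\varepsilon}),&k-m\le\sqrt k,\\ \Omega(k^{-1/4-\varepsilon}),&k-m>\sqrt k.\end{cases}$$

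*The hidden constants depend only on $\varepsilon$. In particular, the ratio is $\Omega(k^{-1/4-\varepsilon})$ for all $m$.*

*Proof of Theorem 3.* Run Algorithm 1 on the function (3), using the attack of Theorem 1 with parameter $\varepsilon/2$. Choose $j=O(\log n)$ so that all $Z+1$ attacks meet their bound with probability at least $1-\frac1{3n}$. Now apply Theorem 2, noting that $L=O(\log k)$. By Lemma 1, passing from $f$ to $F$ loses a factor of at most $3$. □

Trying all removals is a $1$-attack. So the same argument gives the ratio $\Omega(1/\log\frac{ek}{k-m})$ in time $\binom km$ times a polynomial in the input size.

## 6 Hardness Analysis

In this section, we prove the limits in the last column of the table. We assume the following special case of the conjecture of [Chlamtáč et al.(2017)], stated for randomized algorithms. [Dhawan et al.(2023)] give evidence for it by proving lower bounds against low-degree polynomial tests.

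**Conjecture 1 (Hypergraph Dense versus Random).** *Fix an integer $d$ and reals $1<b<a<d$ and $0<\kappa<1/2$. Call a $d$-uniform hypergraph on $N$ vertices dense if some $K=\lfloor N^\kappa\rfloor$ vertices span at least $K^b/d$ hyperedges. Call it random if each $d$-set is a hyperedge independently with probability $N^{a-d}$. No randomized polynomial-time test accepts every dense hypergraph with probability $1-o(1)$ and rejects a random one with probability $1-o(1)$.*

**Theorem 4.** *Assume Conjecture 1. Fix $\gamma\in(0,1)$ and $\varepsilon>0$, and let $\gamma_0=\min\{\gamma,1/2\}$. No randomized polynomial-time algorithm achieves the ratio $k^{-\gamma_0(1-\gamma)+\varepsilon}$ with probability at least $2/3$ on all instances with large $k$ and $k-m=\lfloor k^\gamma\rfloor$. This holds for every $\delta$, even on two-layer directed networks with all edge probabilities equal to $1$.*

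A selection algorithm does not report the value of its output, and we cannot compute that value ourselves. We therefore let hypergraphs compete for the algorithm's seeds and observe which ones it avoids.

*Proof of Theorem 4.* Suppose that such an algorithm exists, and put $\beta=k^{\gamma_0(1-\gamma)-\varepsilon}$.

**Parameters.** For a small constant $\mu>0$, set

$$a=\frac1{\gamma_0},\quad b=a-\mu,\quad\kappa=\gamma_0-\mu,\quad\nu=(a+1)\mu,\quad\zeta=\frac{\gamma a-1+\nu}{1-\gamma}>0 .$$

Choose an integer $d>\max\{a,(a+2)/(2\nu)\}$. Let

$$w=\lceil N^\zeta\rceil,\qquad k=w\lceil N^a\rceil,\qquad r=\lfloor k^\gamma\rfloor,\qquad u=\lfloor N^{1-2\nu}\rfloor .$$

Then $r/w=\Theta(N^{1-\nu})$ and $\kappa b>1-\nu$. As $N\to\infty$,

$$\log_k\frac{u}{K+1}\to\frac{(1-2\nu-\kappa)(1-\gamma)}{a-1+\nu},$$

and the right side tends to $\gamma_0(1-\gamma)$ as $\mu\to0$. So we can fix $\mu$ such that, for large $N$,

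$$\frac u{K+1}>\beta,\qquad \frac rw\ge u,\qquad \frac{wK^b}{d}>24r\,(7\ln k+1).\tag{5}$$

**Families.** We turn a hypergraph with at most $N^a$ hyperedges into a family of exactly $k$ sets. Take $w$ copies of each hyperedge, and pad with *fillers*, each made of $u$ new elements. Call a family *spread* if any $r$ of its members cover at least $u$ elements. This property is preserved by deleting members and by adding fillers.

In a random hypergraph, the probability that some $u$ vertices span $u$ hyperedges is at most

$$N^u(u^dN^{a-d})^u\le N^{(1+a-2\nu d)u}\le N^{-u}.$$

The probability of having more than $N^a$ hyperedges is also exponentially small. By (5), any $r$ members include a filler or $u$ distinct hyperedges. So a random hypergraph gives a spread family with probability $1-o(1/N)$. A dense hypergraph instead gives a subfamily $\mathcal T$ of at least $wK^b/d$ members that cover at most $K$ elements.

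**Matches.** A match is played by two families of the same size $h$, $1\le h\le k$, on disjoint elements. Add $k-h$ further fillers. Build a network with one *source* per set and $k$ *leaves* per element. Join each source to all leaves of its elements by edges of probability $1$. The diffusion ends after step $1$, so $\delta$ plays no role.

Run the algorithm $N$ times with $m=k-r$. Complete each output to exactly $k$ sources by dropping its leaves and adding arbitrary sources. The *frequency* of a member is the fraction of completed outputs that contain it. A member is *popular* if its frequency is at least $5/12$.

The frequencies of the two families sum to at least $h$. Declare as winner a family whose sum is at least $h/2$. The winner has at least $h/7$ popular members, because $\frac17+\frac67\cdot\frac5{12}=\frac12$.

**Lemma 6.** *Suppose that one family in a match is spread, and that a subfamily $\mathcal T$ of the other covers at most $K$ elements. With probability $1-e^{-\Omega(N)}$, at most $24r$ members of $\mathcal T$ are popular.*

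**The test.** Generate $N-1$ random hypergraphs, and insert the input at a uniformly random position in the list. Accept if any of them has more than $N^a$ hyperedges. Otherwise form the $N$ families, on disjoint elements, and repeat the following round until their common size $h$ is $0$.

1. Every two remaining families play a match.
2. A family that wins no match is eliminated.
3. Every other family deletes $\lceil h/7\rceil$ members that were popular in one match that it won.

Accept if the input's family is eliminated, and reject otherwise.

There are at most $7\ln k+1$ rounds. Each eliminates at most one family, since any two families play each other. If the input is random, its position is independent of the list and of the tournament. It is therefore accepted with probability at most $(7\ln k+1)/N+o(1)=o(1)$.

If the input is dense, then with probability $1-o(1)$ all its opponents are spread and the conclusion of Lemma 6 holds in all its matches. It then deletes at most $24r$ members of $\mathcal T$ per round. By (5), its family can never become empty, so it must be eliminated. The test thus contradicts Conjecture 1. □

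## 7 Conclusion

In this paper, we reduced robust node selection to finding the worst removal from a given seed set, with a logarithmic loss. This gives the ratio $\Omega(k^{-1/4-\varepsilon})$ for any number of failures, in the IC model with or without decay. Under Conjecture 1, the exponent $1/4$ is optimal over all $m$. Under the same conjecture, the optimal exponent is $\gamma(1-\gamma)$ when $k^\gamma$ seeds survive and $0<\gamma\le1/2$. The exact exponent for fixed $\gamma\in(1/2,1)$ remains open.

## A Proof of the Lemmas

*Proof of Lemma 1.* Each edge is tried at most once, so $\mathbb E|A_\xi(X)|=F(X)$. Call a path $u_0,\dots,u_j$ *valid* if its $i$-th edge is open at step $i$ for every $i$. Every active node is reached from $X$ by a valid path, namely its chain of activations.

Conversely, consider a valid path with $u_0\in X$. An edge that is open at step $i$ is open at all earlier steps, because $\delta\le1$. By induction, $u_i$ is therefore active by step $i$. It follows that $A_\xi(X)=\bigcup_{u\in X}A_\xi(\{u\})$, and so $f(X)=\sum_{i=1}^M|A_{\xi^i}(X)|$.

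The terms of this sum are independent, lie in $[0,n]$, and have mean $F(X)\ge|X|$. By the Chernoff bound, the claim fails for a given nonempty $X$ with probability at most

$$2e^{-M|X|/(12n)}\le2(2n)^{-5|X|}.$$

Summing over $X$ gives at most $2\sum_{j\ge1}(32n^4)^{-j}\le\frac1{3n}$. □

*Proof of Lemma 2.* We show that any output is valid, and then that an output is produced.

**Any output is valid.** At the start of iteration $R$, each $v\in S'$ has at most $R$ elements outside $\Omega$. So line 4 adds at most $r$ elements. There are at most $\ell-1$ iterations, and hence $|\Omega|\le(\ell-1)r$. After the last iteration, $\Gamma(S')\subseteq\Omega$.

In line 7, we have $|P|\le Rk/r$ because $z\notin\Omega$. The members of $P$ thus have at most $R|P|\le rD$ incidences outside $\Omega$. So line 8 adds at most $r$ elements, and $|\Omega^*|\le\ell r$.

Every set returned by Grow satisfies $|\Gamma^*(X)|\le\min\{|X|,r\}$. Before the last addition in line 10 we have $|Y|<r$, so in the end $|\Gamma^*(Y)|\le2r$. Therefore every set passed to Finish covers at most $(\ell+2)r$ elements. Both kinds of output then satisfy the lemma.

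**A large part of $T$ is isolated.** Finish$(Y)$ produces an output whenever $|Y\cap T|>K$, since $|\Gamma(Y\cap T)|\le K$. Also, $\gamma\le1/2$ gives

$$r\ge r^{2\gamma}=\lambda^2K^2 .\tag{6}$$

The sets $S_R$ and the final $S'$ split $T$ into at most $\ell$ parts. One part has at least $r/\ell>K$ members. If it lies in the final $S'$, then line 14 produces an output, unless the algorithm has already halted.

Otherwise, $|S_R\cap T|\ge r/\ell$ for some $R$. Each member of $S_R\cap T$ has more than $R/2$ elements in $\Gamma(T)\setminus\Omega$, where $\Omega$ is taken in iteration $R$. By averaging, some $z$ in line 6 gives

$$|P\cap T|\ge2a,\qquad\text{where } a=\frac{Rr}{4\ell K}.$$

By (6), $a>K$. We claim that Grow$(P')$ returns a set whenever $P'\subseteq P$ and $|P'\cap T|\ge a$. Given this claim, line 10 ends with $|Y|\ge r$ or with $|Y\cap T|>a>K$, and line 11 produces an output.

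**Proof of the claim.** Let $d=a/(2K)$ and start with $T'=P'\cap T$. While some nonempty $A\subseteq\Gamma^*(T')$ meets fewer than $d|A|$ of the sets $\Gamma^*(v)$, $v\in T'$, delete from $T'$ the members that it meets. The sets $A$ used are disjoint subsets of $\Gamma(T)$. So at most $dK=a/2$ members are deleted. In the end $T'$ is nonempty, and

$$|\{v\in T':\Gamma^*(v)\cap A\ne\varnothing\}|\ge d|A|\qquad\text{for every }A\subseteq\Gamma^*(T').\tag{7}$$

Suppose that Grow fails, so that the map $\pi$ exists at every tree node. Define

$$\Phi(W)=\frac{|W\cap T'|}{|W|^\gamma}.$$

A singleton of $T'$ has $\Phi=1$. We show that every node above the last level has a child whose potential is at least $\lambda/2$ times its own.

1. Let $|W|>r$. The map $\pi$ sends $W\cap T'$ into at most $K$ elements. So some fiber contains at least $|W\cap T'|/K$ members of $T'$, and its size is at most $2|W|/r$. The potential is multiplied by at least $(r/2)^\gamma/K\ge\lambda/2$.

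2. Let $|W|\le r$. Then $\pi$ is injective. By line 8, the child has at most $D|W|$ members. By (7) with $A=\pi(W\cap T')$, it has at least $d|W\cap T'|$ members of $T'$. Since $k^\gamma=r$ and $\gamma\le1/2$, the potential is multiplied by at least
$$\frac d{D^\gamma}=\frac{Rr}{8\ell K^2}\cdot\frac{r^{2\gamma}}{R^{2\gamma}r}=\frac{R^{1-2\gamma}\lambda^2}{8\ell}\ge\frac\lambda2 .$$

As $\lambda/2\ge k^{\varepsilon/2}$, some node at depth $\lfloor2/\varepsilon\rfloor+1$ has $\Phi>k$. This is impossible, because $\Phi(W)\le|W|\le k$. □

*Proof of Lemma 3.* Condition on the earlier rounds and drop the index $t$. Each node added in line 5 raises $f(B)$ by more than $\theta=Lf(T)/r$, and $f(B)\le f(T)$. So $|B|\le r/L\le r/2$; if $f(T)=0$, then $B$ is empty. We also have $T\subseteq Q$.

For any fixed $B'\subseteq V$, the sets $\{v:f(v\mid B')\le\theta'\}$ are nested as $\theta'$ varies. Let $Q(B')$ be the largest of them whose $x$-weight is below $r/200$, or the empty set if there is none. This set does not depend on the sample $S$.

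Let $s=\lceil r/2\rceil$. If $x(Q)<r/200$, then $T\setminus B\subseteq Q(B)\setminus B$. In that case, $S$ contains a set $B'$ of size at most $r/L$ together with an $s$-subset of $Q(B')\setminus B'$. By (2), this has probability at most

$$\sum_{|B'|\le r/L}\Big(\prod_{v\in B'}x_v\Big)\frac{(r/200)^s}{s!}\le\Big(\sum_{i\le r/L}\frac{k^i}{i!}\Big)\Big(\frac e{100}\Big)^{r/2}.$$

For $y=r/L\le k$, we have

$$\sum_{i\le y}\frac{k^i}{i!}\le\Big(\frac ky\Big)^ye^y=\exp\Big(\frac rL\Big(\ln\frac{ek}r+\ln L\Big)\Big)\le e^r,$$

because both $\ln(ek/r)$ and $\ln L$ are at most $L/2$. So the probability is at most $(e^{3/2}/10)^r\le1/2$. □

*Proof of Lemma 4.* By Lemma 3 and the Azuma–Hoeffding inequality, at least $Z/4$ rounds have $x^t(Q_t)\ge r/200$, except with probability $e^{-Z/8}\le\frac1{3n}$. In that case,

$$\sum_{t=1}^Zx^t(Q_t)\ge\frac{Zr}{800}=\frac{2Zr}c .$$

Let $y\in\mathcal P$ be the indicator vector of $S_0$. Projection onto $\mathcal P$ does not increase the distance to $y$, so

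$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\eta\big(x^t(Q_t)-|S_0\cap Q_t|\big)+\eta^2n .$$

Summing over $t$ and using $\|x^1-y\|^2\le2k$, we get

$$\sum_{t=1}^Zx^t(Q_t)-Z\,q(S_0)\le\frac k\eta+\frac{\eta nZ}2=\frac Zc .$$

Hence $q(S_0)\ge(2r-1)/c\ge r/c$. □

*Proof of Lemma 5.* Let $O$ be an optimal $k$-set, so that every $r$-subset of $O$ has value at least $\mathrm{OPT}_f$. For every $X$ with $|X|\le r$ and every round $t\ge1$, submodularity gives

$$f(X\cap Q_t)\le f(B_t)+r\theta_t\le(1+L)\tau.\tag{8}$$

We distinguish two cases.

1. **Every $v\in S_0$ has $q_v<\frac1{2c}$.** Draw $2c$ rounds independently and uniformly, and let $U$ be the union of their sets $Q_t$. A node $v$ lies in $U$ with probability $1-(1-q_v)^{2c}$. This is increasing in $q_v$, and it is at least $cq_v$ when $2cq_v\le1$. Since $S_0$ holds the $k$ smallest values of $q$,
$$\mathbb E|O\cap U|\ge\mathbb E|S_0\cap U|\ge c\,q(S_0)\ge r .$$
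So some $2c$ sets $Q_t$ cover an $r$-subset $X$ of $O$. By (8) and subadditivity, $\mathrm{OPT}_f\le f(X)\le2c(1+L)\tau$.

2. **Some $v\in S_0$ has $q_v\ge\frac1{2c}$.** Then the same inequality holds for every node outside $S_0$. The set $S_0\setminus T_0$ has $m$ nodes, so $O$ has an $r$-subset $X$ that avoids it. Write $X'=X\setminus S_0=\{v_1,\dots,v_j\}$ and $\Delta_i=f(v_i\mid\{v_1,\dots,v_{i-1}\})$. Submodularity gives $f(X'\cap Q_t)\ge\sum_{i:v_i\in Q_t}\Delta_i$. Averaging over $t$ and using (8),
$$(1+L)\tau\ge\sum_iq_{v_i}\Delta_i\ge\frac{f(X')}{2c}.$$
Since $X\subseteq T_0\cup X'$, we conclude that $\mathrm{OPT}_f\le f(T_0)+f(X')\le\tau+2c(1+L)\tau$. □

*Proof of Lemma 6.* The spread family and the $k-h$ added fillers give $k$ sources, any $r$ of which reach at least $ku$ leaves. So $\mathrm{OPT}_F\ge ku$. Call a run *successful* if its output $S$ has $g_F(S)\ge ku/\beta$. By (5), a successful run has $g_F(S)>k(K+1)$.

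Suppose that the completed output of a run contains an $r$-subset $X$ of $\mathcal T$. Then the original output $S$ has at most $k-r=m$ sources outside $X$. After these are removed, at most $k$ seeds remain, and they activate at most $kK$ further nodes. So the run is not successful. Every successful run therefore contains fewer than $r$ members of $\mathcal T$ in its completed output.

Each run is successful with probability at least $2/3$. By Hoeffding's inequality, at most $3N/8$ runs are unsuccessful, except with probability $e^{-\Omega(N)}$. A popular member then appears in at least $(\frac5{12}-\frac38)N=N/24$ successful runs. The members of $\mathcal T$ appear at most $rN$ times in total in the successful runs, so at most $24r$ of them are popular. □
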